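# Parallel Feedforward Compensation without Feedthrough: Graph-Independent Design and an Exact Condition on the Signed Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lestas and Qiu showed that parallel feedforward compensators (PFCs) synchronize passive agents over a balanced signed digraph whose Laplacian has a simple zero eigenvalue, even if it is indefinite. Their PFC needs a direct feedthrough term that exceeds a global graph constant. We remove both the feedthrough and the graph information, for affine input feedforward passive agents with radially unbounded storage functions. Given a common clock and a growth bound on the agent dynamics, one adaptive sampled PFC achieves global output synchronization, with vanishing compensator outputs, over every signed digraph whose Laplacian has corank one and a positive left null vector. On any other graph, this goal is unattainable for some linear passive agents. The sampling rate may increase without bound in general, but it can be kept bounded along each solution for polynomial agents and any prescribed countable family of analytic agents. For these agents, no clock is needed when the output dimension is even. In each odd dimension, stable strictly proper linear time-invariant PFCs fail on some of the above graphs, even for integrators.

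## 1. Introduction

Passivity is a standard tool for the output synchronization of heterogeneous systems. Diffusively coupled passive agents synchronize over strongly connected graphs with positive weights [2, 3]. Input feedforward passive (IFP) agents are treated in [4, 5, 6], under conditions relating the coupling gains to the passivity indices. Nonlinear couplings over digraphs are studied in [7], and stable parallel feedforward compensators (PFCs) are used for linear synchronization in [8].

Negative weights can make diffusive coupling unstable. For integrators, [9] characterizes the signed Laplacians that yield consensus without compensation. The self-loops of [10] stabilize signed networks by local damping, but change the collective behavior. In [11], synchronization is combined with topology identification under a known bound on the weights.

The closest work is [1]. Its Theorem 3 considers passive agents over a balanced, strongly connected signed graph whose Laplacian $L$ has a simple zero eigenvalue. It proves synchronization under a stable PFC whose IFP index exceeds a number $r$ with $rL^TL+(L+L^T)/2\ge0$. For an indefinite Laplacian, this requires global information and direct feedthrough, which creates an algebraic loop across the network. Unbalanced graphs and PFCs without feedthrough are left open there. Inserting a fast low-pass filter does not settle the second question, since it destabilizes the signed example of [1] (see Example 2).

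This paper makes the following contributions.

1. We construct a PFC without feedthrough that globally synchronizes IFP agents over every *admissible* graph, meaning that $L$ has corank one and a positive left null vector (Theorem 2). It needs a common clock and a growth bound on the agents. It uses neither the graph, nor its size, nor the passivity indices.
2. We show that admissibility is necessary if all passive agents are to be synchronized with vanishing compensation (Theorem 1).
3. We show that stable strictly proper linear time-invariant (LTI) PFCs suffice for all admissible graphs and all linear IFP agents with quadratic storage if and only if the output dimension is even. In even dimension, the clock can also be removed from the graph-independent design for polynomial agents and countable families of analytic agents (Theorems 3 and 4).

Several ingredients have classical origins. Switching through candidate controllers goes back to [12, 13], with a decentralized version in [14]. Polynomial graph filters and their realization by periodic gains appear in [15, 16]. Theorem 3 is an obstruction of parity interlacing type [17, 18], and such obstructions are known to be avoidable by periodic feedback [19] or complex coefficients [20]. The weighted storage function follows [3], and the ascending chain argument in Lemma 3 is familiar from observability theory [21].

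Section 2 collects preliminaries. Section 3 formulates the problem and introduces the switching rule. Sections 4 and 5 treat sampled and time-invariant compensators, and Section 6 concludes.

## 2. Preliminaries

Notation: $\mathbf 1$ is the all-one vector and $j$ is the imaginary unit. The $L_2$ norms on an interval $J$ and on $[0,t]$ are $\|\cdot\|_J$ and $\|\cdot\|_t$. An $N\times N$ matrix $A$ acts on $\mathbb R^{Nm}$ as $A\otimes I_m$.

### 2.1. Signed weighted graphs and admissibility

A signed digraph on $N\ge2$ nodes has a real adjacency matrix $\mathcal A$ and Laplacian $L=\operatorname{diag}(\mathcal A\mathbf 1)-\mathcal A$. It is *admissible* if $\ker L=\operatorname{span}\{\mathbf 1\}$ and $w^TL=0$ for some $w$ with positive entries. Zero is then a simple eigenvalue, and the other eigenvalues are unrestricted. The graphs of [1, Theorem 3] are admissible with $w=\mathbf 1$.

We normalize $\min_iw_i=1$ and put $\bar w=\sum_iw_i\ge N$. Local vectors carry the Euclidean norm. Stacked vectors, and the matrices acting on them, carry the norms induced by
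$$\langle v,v'\rangle=\sum_iw_iv_i^Tv_i'.$$
Then $\Pi=I-\mathbf 1w^T/\bar w$ is the orthogonal projection onto $\mathcal S=\operatorname{im}L$, and $L\Pi=L$. The restriction of $L$ to $\mathcal S$ has an inverse $L^\#$.

### 2.2. Input feedforward passive agents

The agents are
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad y_i=h_i(x_i),\qquad u_i,y_i\in\mathbb R^m,$$
with $f_i,g_i$ locally Lipschitz and $h_i$ continuous. Throughout, each agent is *IFP*: there are $\nu_i>0$ and a radially unbounded $C^1$ function $V_i\ge0$ such that
$$\dot V_i\le y_i^Tu_i+\nu_i|u_i|^2\tag{1}$$
for all states and inputs. For a passive agent, any $\nu_i>0$ may be used.

Let $\eta_i=g_i^T\nabla V_i-h_i$. Taking $u_i=\eta_i/(2\nu_i)$ in (1) gives $\nabla V_i^Tf_i\le-|\eta_i|^2/(4\nu_i)$. Hence
$$\dot V_i\le(y_i+\eta_i)^Tu_i-|\eta_i|^2/(4\nu_i).\tag{2}$$

An agent is *analytic* (*polynomial*) if $f_i,g_i,h_i,V_i$ are real analytic (polynomial). An *analytic library* consists of all polynomial agents with $m$ outputs, together with at most countably many analytic ones.

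A function $\rho:\mathbb N\to\mathbb N$ is a *speed bound* for an agent if the following holds for all sufficiently large $E$. On any interval $J$ of length at most $1/\rho(E)$ on which $V_i\le E$ and $\|u_i\|_J^2\le E$, the signal $(y_i,\eta_i)$ has squared norm at most $\rho(E)$, and any two of its values differ by at most $1/E$.

Every agent has a speed bound. Indeed, $(h_i,\eta_i)$ is bounded and uniformly continuous on the compact set $\{V_i\le E\}$, and during $J$ the state moves by at most
$$|J|\sup|f_i|+\sqrt{|J|E}\,\sup\|g_i\|.$$
Countably many agents with speed bounds $\rho_1,\rho_2,\dots$ share the bound $\max_{l\le E}\rho_l(E)$. For a polynomial agent, $\max\{|x|:V_i(x)\le E\}$ is a semialgebraic function of $E$, so it grows at most polynomially [22]. Thus $\rho(E)=2^E$ is a speed bound for every polynomial agent.

## 3. Problem Formulation and Switching Compensator

### 3.1. Problem formulation

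We keep the interconnection of [1]. A local PFC maps $u_i$ to $y_{ci}$, agent $i$ transmits only $y_i+y_{ci}$, and
$$u=-L(y+y_c).\tag{3}$$
A PFC has *no feedthrough* if its output is a function of its state and time only. We say that *the network synchronizes* if every maximal solution exists on $[0,\infty)$, the agent states are bounded, and
$$y_i-y_l\to0,\qquad y_{ci}\to0\qquad\text{for all }i,l.\tag{4}$$
In particular, $u\to0$.

**Theorem 1.** *If the graph is not admissible, there are first-order linear passive agents and an initial state for which no signal $y_c$ achieves (4).*

**Proof.** Every left null vector $w$ of $L$ satisfies $\sum_iw_iu_i=0$.

Suppose that some such $w$ has entries of both signs. Choose $\theta_i>0$ with $\sum_iw_i\theta_i=0$, and take the agents $\theta_i\dot y_i=u_i$. Then $\sum_iw_i\theta_iy_i=\sum_iw_i\theta_i(y_i-y_1)$ is constant, so (4) fails if its initial value is nonzero.

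Otherwise the left kernel is one-dimensional, since a larger one would contain a nonzero vector with zero sum. It is spanned by some $w\ge0$, and $w_l=0$ for some $l$. Take $\dot y_l=-y_l+u_l$, and let the other agents be integrators. If the constant $\sum_iw_iy_i$ is nonzero, (4) forces all outputs to a common nonzero limit. It also gives $u_l\to0$ and hence $y_l\to0$, a contradiction. ∎

From now on the graph is admissible. Put
$$V=\sum_iw_iV_i,\qquad\nu=\max_i\nu_i,\qquad\xi=\Pi y,\qquad\zeta=(\xi,\eta),$$
and write $V(t)$ for the value of $V$ along a trajectory. Since $u\in\mathcal S$, (1) and (2) give
$$\dot V\le\langle\xi,u\rangle+\nu|u|^2,\qquad\dot V\le\langle\xi+\eta,u\rangle-\frac{|\eta|^2}{4\nu}.\tag{5}$$

### 3.2. A local switching rule

Let $C^1,C^2,\dots$ be causal linear *candidates*, started at rest. They will be sampled systems in Section 4 and stable strictly proper LTI systems in Section 5. Let $b_1\le b_2\le\cdots$ be positive integers bounding their $L_2$ gains, and let $\gamma_n$ be positive integers to be specified. Define $K_1=0$ and
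$$\Gamma_n=64n\gamma_n^2,\qquad K_{n+1}=20n\Gamma_n^2b_n^2(K_n+1),\qquad E_n=4n^2b_nK_{n+1}.\tag{6}$$
In both designs these numbers are independent of the time scales of the candidates, which are chosen afterwards.

Each agent runs the PFC
$$\begin{gathered}\dot k_i=|u_i|^2,\qquad k_i(0)\ge0,\\ y_{ci}=C^nu_i^n\quad\text{on }I_{in}=\{t:K_n\le k_i(t)<K_{n+1}\},\end{gathered}\tag{7}$$
where $u_i^n$ equals $u_i$ on $I_{in}$ and zero elsewhere. Thus an agent entering *level* $n$ starts $C^n$ from rest. Agents do not communicate their levels and need not end at the same level.

We call $C^n$ *adequate* for a network if
$$\|\zeta\|_t^2+\|u\|_t^2\le2\Gamma_n^2\big(V(0)+\|d\|_t^2+4n\big)\tag{8}$$
for every $t$, every piecewise continuous $d$, and every trajectory of the agents on $[0,t]$ such that
$$u=-L(y+C^nu+d),\qquad V_i\le E_n,\qquad\|u_i\|_t^2\le E_n\quad\text{for all }i.\tag{9}$$

**Lemma 1.** *Suppose that $C^n$ is adequate and*
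$$\max\{\bar w,\|L\|,\|L^\#\|,8\nu,V(0)\}\le n,\qquad k_i(0)\le K_n\quad\text{for all }i.\tag{10}$$
*Then, under (3) and (7), no agent exceeds level $n$. Solutions exist on $[0,\infty)$, the agent states are bounded, $u\in L_2$, and $\xi\to0$.*

**Proof.** Consider any $t$ at which all $k_i(t)<K_{n+1}$. Then $\|u\|_t^2\le nK_{n+1}$ and $\|y_c\|_t\le b_n\|u\|_t$. By (3), $\xi=-L^\#u-\Pi y_c$. The first inequality in (5) therefore gives
$$V\le n+(2n+b_n)nK_{n+1}\le E_n\quad\text{on }[0,t].$$
Hence (9) holds with $d=y_c-C^nu$.

By causality, $C^nu_i^n$ vanishes before $I_{in}$. Thus, on $[0,t]$,
$$d_i=\sum_{l<n}\mathbb 1_{I_{il}}C^lu_i^l-C^n\sum_{l<n}u_i^l.$$
The intervals $I_{il}$ are disjoint and $\sum_{l<n}\|u_i^l\|_t^2\le K_n$. Consequently $\|d\|_t^2\le4nb_n^2K_n$, however long some agents stay at lower levels. Now (8) yields
$$k_i(t)\le K_n+2\Gamma_n^2(5n+4nb_n^2K_n)\le K_{n+1}/2.$$
By continuity, no $k_i$ reaches $K_{n+1}$.

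There are thus finitely many level changes, the agent states stay in a compact set, and the candidates are driven by inputs of bounded energy. So the solution extends to $[0,\infty)$, and (8) gives $\zeta,u\in L_2$. Since $\dot x$ is the sum of a bounded signal and an $L_2$ signal, $x$ is uniformly continuous, and so is $\zeta$. Barbalat's lemma gives $\zeta\to0$. ∎

### 3.3. Two auxiliary estimates

Adequacy will follow from the condition
$$\langle\xi+\eta,R\xi\rangle+\frac{|\eta|^2}{4\nu}\ge\frac{|\xi|^2+|\eta|^2}{4n}\qquad\text{for all }\xi\in\mathcal S,\ \eta\in\mathbb R^{Nm},\tag{11}$$
where $R$ is the low-frequency coupling created by the candidate.

**Lemma 2.** *(a) If $8\nu\le n$ and $\|nR-\Pi\|\le1/4$, then (11) holds.*

*(b) Let $a,e\ge0$, and suppose that*
$$D\le-\frac{a^2}{4n}+3\gamma_nae+2\gamma_ne^2,\qquad X\le2\gamma_n^2(a+e)^2.$$
*Then $D+X/\Gamma_n\le\Gamma_ne^2/2$.*

**Proof.** In (a), $n$ times the left side of (11) is at least
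$$\tfrac34|\xi|^2-\tfrac54|\xi||\eta|+2|\eta|^2\ge\tfrac14(|\xi|^2+|\eta|^2).$$
For (b), use $3\gamma_nae\le a^2/(8n)+18n\gamma_n^2e^2$ and $X/\Gamma_n\le(a^2+e^2)/(16n)$. ∎

The next lemma bounds the rate of change of the disagreement by the disagreement and the input, uniformly in the time horizon. It applies even when the synchronized motion never settles.

**Lemma 3.** *Given an analytic library and the sequence $E_n$, there are numbers $B_n\ge1$ with the following property. For each admissible network of agents from the library and all sufficiently large $n$, every trajectory on any interval $[0,t]$ with all $V_i\le E_n$ satisfies*
$$\|\dot\zeta\|_t^2+\sup_{[0,t]}|\zeta|^2\le B_n\big(1+\|\zeta\|_t^2+\|u\|_t^2\big).\tag{12}$$

**Proof.** First consider an analytic system $\dot z=F(z)+G(z)u$, an analytic output $\sigma_0(z)$, and trajectories in a fixed compact set $Z$. In this part norms are unweighted. Let $\sigma_{l+1}=(\partial\sigma_l/\partial z)F$ and $G_l=(\partial\sigma_l/\partial z)G$, so that $\dot\sigma_l=\sigma_{l+1}+G_lu$.

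The ring of analytic germs at a point is Noetherian. Hence each point has a neighborhood on which $\sigma_q=\sum_{l<q}A_l\sigma_l$ for some $q\ge1$ and analytic matrices $A_l$. Differentiating along $F$ gives such a relation for every larger $q$. By compactness, there are $q$ and $c$ with $|\sigma_q|\le c\sum_{l<q}|\sigma_l|$ on $Z$.

For $1\le l<q$, integration by parts gives
$$\|\sigma_l\|_t^2=\big[\sigma_l^T\sigma_{l-1}\big]_0^t-\int_0^t(\sigma_{l+1}+G_lu)^T\sigma_{l-1}-\int_0^t\sigma_l^TG_{l-1}u.$$
The boundary term is bounded. The last integral is at most $\frac12\|\sigma_l\|_t^2+c\|u\|_t^2$ in modulus, after enlarging $c$. Put $\alpha_l=1+\|u\|_t+\|\sigma_l\|_t$. For some $c\ge1$ independent of $t$ and the trajectory, we obtain
$$\alpha_l^2\le c\,\alpha_{l-1}\alpha_{l+1}\quad(1\le l<q),\qquad\alpha_q\le c\max_{l<q}\alpha_l.$$
If $\alpha_1>c^q\alpha_0$, the first inequalities give $\alpha_l/\alpha_{l-1}>c^{q-l+1}\ge c$ for $1\le l\le q$, contradicting the last one. Hence $\alpha_1\le c^q\alpha_0$. Since $\dot\sigma_0=\sigma_1+G_0u$, an estimate of the form (12) holds for $\sigma_0$, with some constant $B\ge1$.

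To make the constant independent of the network, let $\mathcal P_n$ consist of:

- the first $n$ nonpolynomial agents of the library;
- the polynomial agents whose dimension, degrees and coefficient moduli are at most $n$, and for which $V_i(x)\le E_n$ implies $|x|\le2^{E_n}$.

Each agent of the library lies in $\mathcal P_n$ for all large $n$. Regard the polynomial coefficients as constant states. All collections of at most $n$ agents from $\mathcal P_n$, with $V_i\le E_n$, are then covered by finitely many analytic systems on compact sets. Apply the first part to each, with $\sigma_0=(\Pi_0y,\eta)$ and $\Pi_0=I-\mathbf 1\mathbf 1^T/N$.

Finally, $\xi=\Pi\Pi_0y$ and $\Pi_0y=\Pi_0\xi$. For $n\ge\bar w$, this gives $|\sigma_0|^2\le|\zeta|^2\le n|\sigma_0|^2$ and $|\dot\zeta|^2\le n|\dot\sigma_0|^2$. The weighted norm of $u$ dominates the unweighted one. So $B_n$ can be taken as $n$ times the largest of the finitely many constants $B$. ∎

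## 4. Sampled Feedforward Compensation over Signed Graphs

### 4.1. Periodic gain patterns

A *pattern* is a real vector $\beta=(\beta_0,\dots,\beta_{M-1})$ with $\beta_0=0$. Partition time into *frames* of length at most one, and divide each frame into $M$ equal *slots*, numbered from $0$. The associated candidate outputs zero on slot $0$, and
$$y_{ci}=\beta_l\cdot(\text{mean of }u_i\text{ over slot }l-1)\quad\text{on slot }l\ge1.\tag{13}$$
It has no feedthrough, and its $L_2$ gain is at most $\max_l|\beta_l|$. It is realized by a resetting integrator and a hold, each of dimension $m$.

Suppose that all agents use (13) and that $y$ is constant on a frame. Then $u=-\phi_l(L)y$ on slot $l$, where
$$\phi_0(\lambda)=\lambda,\qquad\phi_l(\lambda)=\lambda\big(1-\beta_l\phi_{l-1}(\lambda)\big).$$
The mean of $u$ over the frame is therefore $-p_\beta(L)y$, with $p_\beta=M^{-1}\sum_l\phi_l$.

**Lemma 4.** *There is a sequence of patterns $\beta^n$ such that $n\,p_{\beta^n}(L)\to\Pi$ for every admissible $L$ of every size.*

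**Proof.** We first realize any real polynomial $p=\lambda+\lambda^2\psi(\lambda)$, of degree at most $q\ge2$, as some $p_\beta$. Concatenate blocks $(0,1,\dots,1,\theta_l)$ of lengths $l=q,q-1,\dots,2$. This fixes $M$. A zero gain restarts the recursion, so the block of length $l$ contributes to $Mp_\beta$ a polynomial of degree at most $l$, whose coefficient of $\lambda^l$ is $(-1)^{l-1}\theta_l$. Choose $\theta_q,\dots,\theta_2$ successively to match the coefficients of $Mp$. The constant and linear coefficients match automatically.

Next, let $\Omega_n$ be the union of the two intervals $\pm[1/n,n]$ and the two rectangles
$$\{|\operatorname{Re}\lambda|\le n,\ 1/n\le\pm\operatorname{Im}\lambda\le n\}.$$
Its closed $1/(3n)$-neighborhood $\Omega_n'$ consists of four disjoint compact convex sets and excludes zero.

By Runge's theorem [23, Chapter 13], a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. Applying this to $(1/n-\lambda)/\lambda^2$ gives $p_n=\lambda+\lambda^2\psi_n$ with $|np_n-1|\le n^{-n}$ on $\Omega_n'$. Averaging $\psi_n(\lambda)$ with $\overline{\psi_n(\bar\lambda)}$ makes the coefficients real.

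Every $\lambda\ne0$ lies in $\Omega_n$ for all large $n$. By Cauchy's estimates, the $l$th derivative of $np_n-1$ at $\lambda$ has modulus at most $l!(3n)^ln^{-n}\to0$. Since $p_n(0)=0$ and zero is a simple eigenvalue, the Jordan form gives $np_n(L)\to\Pi$. ∎

### 4.2. Convergence without graph information

Let $C^n$ use the pattern $\beta^n$, of length $M_n$. Let $b_n$ be the least positive integer bounding the moduli of all entries of $\beta^1,\dots,\beta^n$, and put $\gamma_n=M_n(nb_n)^{M_n}$. This determines (6). We consider two choices of frames, both timed by a common clock.

- **(F1)** Given $\rho$, the candidate $C^n$ divides each interval $[\ell,\ell+1)$, $\ell=0,1,\dots$, into $\rho(\max\{E_n,\ell\})$ equal frames.
- **(F2)** Given an analytic library, $C^n$ uses frames of a constant length $\varepsilon_n\le1/(2\Gamma_n^2B_n)$.

The resulting PFC (7) has $2m+1$ states and no feedthrough. It is the same for all agents and all graphs.

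**Theorem 2.** *Consider any admissible signed digraph with IFP agents. Suppose either that $\rho$ is a speed bound for every agent and (F1) is used, or that the agents belong to the given analytic library and (F2) is used. Then the network (3), (7) synchronizes from every initial state, and each PFC changes level finitely many times.*

**Proof.** Fix the network and its initial state. By Lemmas 2(a) and 4, all sufficiently large $n$ satisfy (10), and also (11) with $R=p_{\beta^n}(L)$. We show that $C^n$ is adequate for all large $n$. Consider a trajectory satisfying (9).

*Step 1: dissipation over a frame.* On a frame $J$, the candidate uses no earlier data and $(LC^n)^{M_n}=0$. Therefore
$$u=-T(\xi+d),\qquad T=\sum_{l=0}^{M_n-1}(-LC^n)^lL,$$
where $T$ is causal and has norm at most $\gamma_n$ on $L_2(J)$.

On each complete frame in $[0,t]$, let $\bar\zeta=(\bar\xi,\bar\eta)$ be the mean of $\zeta$. On the final incomplete frame, if there is one, put $\bar\zeta=0$. Write $\tilde\zeta=\zeta-\bar\zeta$. For either kind of interval $J$, set
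$$a=\|\bar\zeta\|_J,\qquad e=\|\tilde\zeta\|_J+\|d\|_J.$$
Then $u=-T\bar\xi+\tilde u$, with $\|\tilde u\|_J\le\gamma_ne$ and $\|u\|_J\le\gamma_n(a+e)$. The mean of $T\bar\xi$ is $R\bar\xi$, and $\|\eta\|_J\ge\|\bar\eta\|_J$. By (5) and (11), the increment $D$ of $V$ over $J$ satisfies
$$\begin{aligned}D&\le-\int_J\Big(\langle\bar\xi+\bar\eta,R\bar\xi\rangle+\frac{|\bar\eta|^2}{4\nu}\Big)+\int_J\langle\bar\xi+\bar\eta,\tilde u\rangle+\int_J\langle\tilde\xi+\tilde\eta,u\rangle\\&\le-\frac{a^2}{4n}+\sqrt2\gamma_nae+\sqrt2\gamma_ne(a+e).\end{aligned}$$
Apply Lemma 2(b) with $X=\|\zeta\|_J^2+\|u\|_J^2$. Summing over the frames and using $V(t)\ge0$ gives
$$\|\zeta\|_t^2+\|u\|_t^2\le\Gamma_n^2\big(V(0)+\|d\|_t^2+\|\tilde\zeta\|_t^2\big).\tag{14}$$

*Step 2: the sampling error.* Under (F1), take $n$ so large that the speed bound applies to all agents for every $E\ge E_n$. On a complete frame in $[\ell,\ell+1)$, we have $|\tilde\zeta|^2\le\bar w\max\{E_n,\ell\}^{-2}$. The incomplete frame contributes at most $\bar w$ to $\|\tilde\zeta\|_t^2$. Hence
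$$\|\tilde\zeta\|_t^2\le n+n\sum_{\ell\ge0}\max\{E_n,\ell\}^{-2}\le4n.$$
Under (F2), Poincaré's inequality and Lemma 3 give, for large $n$,
$$\|\tilde\zeta\|_t^2\le\varepsilon_n^2\|\dot\zeta\|_t^2+\varepsilon_n\sup_{[0,t]}|\zeta|^2\le\frac{1+\|\zeta\|_t^2+\|u\|_t^2}{2\Gamma_n^2}.$$
In both cases (14) implies (8). Lemma 1 now gives all the assertions except $y_c\to0$.

*Step 3: vanishing compensation.* Under (F2), each agent eventually uses a fixed pattern with slots of fixed length. Since $u_i\in L_2$, its slot means tend to zero, and so does $y_{ci}$.

Under (F1), consider an integer time after both $E_n$ and the last level change. From then on all agents have the same frames, although their slots may differ. The slot endpoints of all agents divide a frame $J$ into at most $M_1+\dots+M_n$ pieces. On the first piece $y_c=0$. On each later piece, $|y_{ci}|$ is at most $b_n$ times the supremum of $|u_i|$ over the preceding pieces of $J$. Since $u=-L(\xi+y_c)$, induction over the pieces gives $\sup_J|y_c|\le c\sup_J|\xi|$, with $c$ independent of $J$. Thus $y_c\to0$. ∎

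**Remark 1.** The identity $\sum_iw_iu_i=0$ holds during switching as well. Integrator agents therefore converge to $\sum_iw_iy_i(0)/\bar w$, which is the exact average on a balanced graph.

**Remark 2.** In [1], a PFC is called stable if its state and output tend to zero whenever its input does. For the graph-independent PFC, the integrator, hold and output have this property for square-integrable inputs, which include all closed-loop inputs. When the graph is known, as in [1], the following corollary gives the property for all inputs.

**Corollary 1.** *For a given admissible graph and given IFP agents, there is a pattern $\beta$ such that*
$$\langle\xi,p_\beta(L)\xi\rangle>\nu|p_\beta(L)\xi|^2\qquad\text{for all }\xi\in\mathcal S\setminus\{0\}.\tag{15}$$
*For any such pattern the following hold.*

*(a) Theorem 2 remains valid for this network when all levels use $\beta$. Then $|y_{ci}(t)|$ is at most $\max_l|\beta_l|$ times the supremum of $|u_i|$ over the preceding unit of time.*

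*(b) If the agents are analytic, the nonadaptive periodic PFC (13), with sufficiently short frames, synchronizes the network from any prescribed bounded set of initial states. For linear agents with quadratic storage, it does so globally.*

**Proof.** Minimizing over $\eta$ shows that (15) is equivalent to positive definiteness of the left side of (11) with $R=p_\beta(L)$. So $\beta^n$ satisfies (15) for large $n$. Conversely, a fixed pattern satisfying (15) satisfies (11) for all large $n$. This is all that the proof of Theorem 2 needs from Lemma 4, which proves (a).

For (b), choose a library containing the agents, and take $n$ large enough for the whole set of initial states. Use (F2) and start from $k_i(0)=K_n$. By Lemma 1, no switching occurs. For linear agents, the global statement follows by scaling. ∎

### Example 1

For an undirected admissible graph, the pattern $(0,-2b)$ gives $p_\beta(L)=L+bL^2$. If $rL^2+L\ge0$, this matrix is positive definite on $\mathcal S$ for every $b>r$. For passive agents, (15) thus holds with two slots and the same threshold as in [1].

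### Example 2

Example 4 of [1] has four oscillators $s/(s^2+1)$, the static PFC $C=I$, and
$$L=\begin{bmatrix}-1&0&-1&2\\-1&1&0&0\\2&-1&-1&0\\0&0&2&-2\end{bmatrix},\qquad\det(\lambda I-L)=\lambda\big((\lambda+1)^3-9\big).$$
Replace the PFC by $1/(\tau s+1)$. With $\sigma=\tau s$, the characteristic equation for an eigenvalue $\lambda$ is
$$1+\lambda\Big(\frac{\tau\sigma}{\sigma^2+\tau^2}+\frac1{\sigma+1}\Big)=0.$$
As $\tau\to0$, one root tends to $-1-\lambda$. For the nonreal eigenvalues this limit has real part $9^{1/3}/2>0$. The network is therefore unstable for all small $\tau>0$.

In contrast, the pattern $\big(0,\frac{-3+\sqrt5}2,\frac{-3-\sqrt5}2\big)$ gives
$$p_\beta(L)=L+L^2+\tfrac13L^3=\tfrac83\Pi.$$
Condition (15) holds whenever $\nu<3/8$. By Corollary 1(b), this three-slot PFC with sufficiently short frames synchronizes the oscillators globally.

## 5. Time-Invariant Compensation and the Output Dimension

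### 5.1. An obstruction in odd dimension

**Theorem 3.** *Let the graph be admissible and the agents be integrators $\dot y_i=u_i$. Suppose that either*

*(a) $m$ is odd and $L$ has an odd number of negative real eigenvalues, counted with multiplicity; or*

*(b) $m=1$, $L=L^T$, and $L$ has a negative eigenvalue.*

*Then no stable strictly proper LTI compensators $C_1(s),\dots,C_N(s)$ synchronize the network from all initial states.*

**Proof.** Put $Z(s)=s^{-1}I+\bigoplus_iC_i(s)$, and let $\Delta(s)$ be the restriction of $I+LZ(s)$ to $\mathcal S$. For real $s$, we have $\Delta(s)\to I$ as $s\to\infty$, and $s\Delta(s)\to L|_{\mathcal S}$ as $s\to0^+$.

In case (a), $\det(L|_{\mathcal S})$ is the $m$th power of the product of the nonzero eigenvalues, and is negative. Hence $\Delta(s_0)$ is singular for some $s_0>0$.

In case (b), $L^\#\Delta(s)=L^\#+\Pi Z(s)$ is symmetric on $\mathcal S$. It is positive definite for small $s>0$ and has a negative eigenvalue for large $s$. The same conclusion follows.

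With the compensators at rest, the Laplace transform of $u$ is $-\Delta(s)^{-1}Ly(0)/s$. Since $Ly(0)$ ranges over $\mathcal S$, this has a pole at $s_0$ for some $y(0)$. The corresponding input is unbounded, so (4) fails. ∎

### 5.2. Clock-free compensation in even dimension

For even $m$, identify $\mathbb R^m$ with $\mathbb C^{m/2}$. A scalar transfer function with complex coefficients then defines a real $m\times m$ LTI system.

**Theorem 4.** *Let $m$ be even and fix an analytic library. There are stable strictly proper LTI candidates $C^n$ such that the following hold for every admissible graph and all agents from the library.*

*(a) The PFC (7), which now uses no clock, synchronizes the network from every initial state, with finitely many level changes.*

*(b) For every bounded set of initial agent states, the LTI compensator $C^n$ alone synchronizes the network for all sufficiently large $n$. For linear agents with quadratic storage, it does so globally.*

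**Proof.** *Step 1: the candidates.* Define
$$\chi_q(z)=\frac12+\frac1{2H_q}\sum_{l\le q,\ l\text{ odd}}\frac{z^l}l,\qquad H_q=\sum_{l\le q,\ l\text{ odd}}\frac1l.$$
Then $\chi_q(1)=1$, $\chi_q(-1)=0$, and $|\chi_q-\frac12|\le\frac12$ on the closed unit disc. The partial sums of $\sum_l\sin(l\theta)/l$ are uniformly bounded, and hence so are the sums over odd $l$. Since $H_q\to\infty$, the maximum principle gives $q_n$ with $|\operatorname{Im}\chi_{q_n}|\le n^{-3}$ on the disc. Put
$$c_n(s)=ne^{j/n}\chi_{q_n}\Big(\frac{1-s}{1+s}\Big),\qquad C^n(s)=c_n(\varepsilon_ns),\qquad b_n=n,\qquad\gamma_n=2^n.$$
The function $c_n$ is stable and strictly proper. It maps the closed right half-plane to within $n^{-2}$ of the segment $[0,ne^{j/n}]$.

The function $\tilde c_n(s)=(c_n(s)-c_n(0))/s$ is also stable and strictly proper. Let $Q_n=\|\tilde c_n\|_{H_\infty}^2+\|\tilde c_n\|_{H_2}^2$, and choose
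$$\varepsilon_n=\min\big\{1,\ (2\Gamma_n^2\gamma_n^2Q_nB_n)^{-1}\big\}.$$

*Step 2: the graph loop.* Fix $L$. For each nonzero eigenvalue $\lambda$ and all large $n$, the distance from $-1/\lambda$ to $[0,ne^{j/n}]$ is at least a positive constant times $1/n$. Thus, for some $\delta>0$ and all large $n$,
$$|1+\lambda C^n(s)|\ge\delta/n\qquad\text{for }\operatorname{Re}s\ge0.$$
By Cramer's rule, $T(s)=(I+C^n(s)L)^{-1}L$ is stable, with $H_\infty$ norm bounded by a polynomial in $n$. This norm is at most $\gamma_n$ for large $n$.

Moreover, $R=T(0)$ satisfies
$$nR=(L^\#/n+e^{j/n}I)^{-1}\Pi\to\Pi.$$
Hence (11) holds for large $n$.

*Step 3: adequacy.* Along (9) we have $u=-T(\xi+d)$. Let
$$v=(C^n-c_n(0))\xi,\qquad a=\|\zeta\|_t,\qquad e=\|d\|_t+\gamma_n\|v\|_t.$$
The identity $T-R=-TR\,(C^n-c_n(0))$ gives $\|u+R\xi\|_t\le\gamma_ne$ and $\|u\|_t\le\gamma_n(a+e)$. By (5) and (11),
$$V(t)-V(0)\le-\frac{a^2}{4n}+\sqrt2\gamma_nae.$$
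With $X=\|\zeta\|_t^2+\|u\|_t^2$, Lemma 2(b) yields
$$X\le\Gamma_n^2\big(V(0)+\|d\|_t^2+\gamma_n^2\|v\|_t^2\big).$$
Since $C^n(s)-c_n(0)=\varepsilon_ns\,\tilde c_n(\varepsilon_ns)$,
$$\|v\|_t\le\varepsilon_n\|\tilde c_n\|_{H_\infty}\|\dot\xi\|_t+\sqrt{\varepsilon_n}\,\|\tilde c_n\|_{H_2}|\xi(0)|.$$
For large $n$, Lemma 3 gives $\|v\|_t^2\le\varepsilon_nQ_nB_n(1+X)$. The choice of $\varepsilon_n$ then implies (8).

Lemma 1 now applies. After its last level change, each PFC is a stable strictly proper LTI system with an $L_2$ input, so $y_{ci}\to0$. This proves (a). For (b), start from $k_i(0)=K_n$, as in Corollary 1. ∎

**Remark 3.** Two nodes joined by an undirected negative edge satisfy Theorem 3(a) for every odd $m$. Together with Theorem 4(b), this proves the equivalence stated as the third contribution.

## 6. Conclusion

For IFP agents with a known speed bound and a common clock, synchronization by parallel feedforward compensation needs neither feedthrough nor information about the graph. The graphs on which all such agents can be synchronized with vanishing compensation are exactly those whose Laplacian has corank one and a positive left null vector. For agents from an analytic library, the sampling rate can be kept bounded along each solution, and in even output dimension the clock can be dropped.

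The graph-independent designs are existence results with very conservative constants, and their robustness to clock errors and persistent noise has not been analyzed. A clock-free nonlinear design for odd output dimension also remains open.
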